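# THE BAYES RISK OF NONPARAMETRIC ESTIMATION FOR COHERENT SYSTEMS WITH A REDUNDANT PAIR

Claude

*Autonomous unpublished manuscript*

> In the autopsy model, $n$ copies of a coherent system are run to failure, and one records the failure times and which components are then dead. Doss, Huffer and Lawson (1997) showed how to compute Bayes estimates of the component distributions under Dirichlet priors. We ask how accurate any estimate can be, on average over the prior. Take independent Dirichlet priors with a common continuous base distribution. Suppose that two components are in parallel and have the same precision $M\ge1$, and that the other precisions add up to $\kappa M$. We show that the squared error Bayes risk for the distribution function of a member of the pair, at an interior point, is at least $n^{-\lambda/2-o(1)}$, where $\lambda=\min\{1,\log_2(1+\kappa)\}$. This exponent is attained when the pair is in series with a single component and there is enough prior mass on each side of the point. For an isolated pair inspected at fixed ages, we find the risk up to constant factors, under conditions on the design and on the prior mass before the inspections. There are five regimes. In one example the order is $n^{-\delta/2}(\log n)^{-3/2}$, where $\delta=0.086\ldots$ is the exponent in Erdős's multiplication table problem.

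## 1. Introduction and summary

Suppose that a coherent system has $m$ independent components whose lifelength distributions are unknown. Each of $n$ copies is run until it breaks down, and an autopsy then shows which components have failed. Doss, Huffer and Lawson (1997) placed Dirichlet priors, and mixtures of them, on the component distributions, and constructed a Markov chain that converges to the posterior. Their main obstacle was redundancy: when two components in parallel are both found dead, nothing shows which one died last.

A better algorithm can reduce the simulation error, but the error of the exact Bayes estimate remains. This paper determines how much of that error is forced by redundancy. Let components 1 and 2 be *in parallel*, meaning that their lifelengths $X\sim F$ and $Y\sim G$ affect the system lifelength only through $X\vee Y$. We study the Bayes risk

$$R_n(t)=\inf_{\hat F}E\big(\hat F(t)-F(t)\big)^2,$$

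where the expectation is over both the prior and the data. The posterior mean attains the infimum. If the lifelengths of the components were observed, the risk would be of order $1/n$.

Let $F$ and $G$ have the Dirichlet prior $\mathscr D_\alpha$, where $\alpha$ is continuous and has total mass at least 1. Let component $j\ge3$ have the prior $\mathscr D_{\kappa_j\alpha}$, all independently, and put $\kappa=\sum_j\kappa_j$. We prove that at any $t$ with positive $\alpha$-mass on both sides, and whatever the rest of the structure function may be,

$$R_n(t)\ge n^{-\lambda/2-o(1)},\qquad \lambda=\min\{1,\log_2(1+\kappa)\}.\tag{1.1}$$

Equality holds for the pair in series with a third component, provided that $\alpha$ has mass at least 4 on each side of $t$. Thus the exponent never exceeds half the parametric one, and it can be arbitrarily small. In the three-component system it is set by the ratio of two prior precisions.

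The lower bound comes from a finer result for a parallel system of order 2. Here copies may be withdrawn at fixed ages, at which time the states of both components are recorded. Suppose that the interval between two consecutive ages has $\alpha$-mass $b$. Inside this interval continuous $F$ and $G$ are not identifiable, and the Bayes risk stays bounded away from 0 when $b>1/\log4$. For smaller $b$ it tends to 0 under the conditions of Theorem 1, and we find its exact order. The order has a second transition at $b=1/\log16$.

Here is an informal explanation. Under the prior, $\log F$ and $\log G$ increase only by jumps. The failure times reveal the jumps of $\log FG$, but not which component owns each jump. Two inspection ages reveal the sum of the jumps of $\log F$ between them. Estimating $F$ is therefore a subset-sum problem with noise of order $n^{-1/2}$. In the autopsy model the inspections are supplied by the other components, at the atoms of their own distributions. The risk is dominated by rare intervals that contain many jumps and no inspections, and balancing the costs of these two features gives (1.1).

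Section 2.1 describes the prior. Section 2.2 treats parallel systems of order 2, and Section 2.3 treats the autopsy model. Section 3 gives numerical examples. All results concern unmixed priors that are the same for the two members of the pair. They describe averages over the prior, and make no assertion about a fixed continuous $F$.

We end this section with related work. Identifiability in the autopsy model was studied by Meilijson (1981), Nowik (1990) and Antoine, Doss and Hollander (1993). Komarova (2013) gave consistent sieve estimates for $k$-out-of-$n$ systems. Mouchart, Rolin and Scheihing (1998) compared identification under a Dirichlet prior with frequentist identification in binary response models. We know of no earlier determination of the Bayes risk in the autopsy model.

Random subset sums have a large literature. For the Poisson process with intensity $\theta\,dx/x$, Peres, Simon and Solomyak (2006) proved that the set of subset sums has positive measure exactly when $\theta>1/\log2$. This is the source of the value $1/\log4$ above. Ford (2008) found the order of magnitude in the multiplication table problem. Eberhard, Ford and Green (2016) did the same for invariant sets of random permutations, and Green and Sawhney (2026) obtained an asymptotic formula. For Ewens permutations, see Brito, Fowler, Junge and Levy (2018) and Burnette (2026). Our five regimes also follow the pattern known for branching processes in a random environment [see Geiger, Kersting and Vatutin (2003)].

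We claim no novelty for subset-sum asymptotics as such. The use of two large jumps, the truncated second moment and the cyclic averaging in our lower bound follow Ford and Eberhard, Ford and Green, as does the covering bound in Fact 2. The new results are the matching bounds on the statistical risk. For these the summands must themselves be estimated, and in the autopsy model the inspections have random locations and accuracies of every order.

## 2. The order of the Bayes risk

Throughout, $\alpha$ is a finite nonatomic measure on $(0,\infty)$ with total mass $M$, and $\alpha(t)=\alpha((0,t])$. The distributions $F$ and $G$ are independent with law $\mathscr D_\alpha$, and $H=FG$. The letter $C$ denotes positive constants that do not depend on $n$, and $\asymp$ means that the ratio of the two sides is bounded away from 0 and $\infty$.

### 2.1. *The prior as a Poisson process*

Let $(u,x,\sigma)$ run over a Poisson process with intensity

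$$\frac{e^{-x\alpha(u)}}{1-e^{-x}}\,\alpha(du)\,dx$$

on $(0,\infty)^2$ for each sign $\sigma=\pm1$. We call its points *jumps*, and write $x_u$ and $\sigma_u$ for the size and sign of the jump at $u$. When $\alpha(t)>0$ we may take

$$-\log F(t)=\sum_{u>t,\ \sigma_u=1}x_u,\qquad -\log G(t)=\sum_{u>t,\ \sigma_u=-1}x_u .$$

This is the time reversal of a representation in Ferguson (1974). Indeed, the ratios $F(s)/F(t)$ over disjoint intervals $(s,t]$ are independent beta variables. The negative logarithm of such a ratio has Lévy density $(e^{-x\alpha(s)}-e^{-x\alpha(t)})/\{x(1-e^{-x})\}$.

Fix $I=(\tau_1,\tau_2)$, where $\tau_2=\infty$ is allowed, and suppose that

$$a=\alpha(\tau_1)>0,\qquad b=\alpha(I)>0 .$$

Let $\Pi$ be the process of jumps located in $I$. Given their locations and sizes, their signs are fair coin tosses. For $u\in I$,

$$\frac{e^{-Mx}}x\le\frac{e^{-x\alpha(u)}}{1-e^{-x}}\le e^{-ax}\Big(1+\frac1x\Big).\tag{2.1}$$

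We shall use Mecke's formula: if $\Pi$ has intensity $\nu$ and $f\ge0$, then $E\sum_{z\in\Pi}f(z,\Pi\setminus z)=\int Ef(z,\Pi)\,\nu(dz)$ [Last and Penrose (2017), Theorem 4.1].

In the upper bounds, primes denote a draw from the posterior that is conditionally independent of the true parameter given the data. The true parameter and the draw can be interchanged without altering their joint law with the data, and

$$R_n(t)=\tfrac12E\big(F(t)-F'(t)\big)^2.\tag{2.2}$$

Put $\Delta=\log(F/F')$, so that $|F-F'|\le|\Delta|$. Put $\|x-x'\|=\sum_{u\in I}|x_u-x_u'|$, an absent jump having size 0. Let $J$ be the set of $u\in I$ at which both processes jump, with opposite signs. Comparing the sums term by term gives, for $\tau_1\le c<c'\le\tau_2$,

$$\Big|\Delta(c')-\Delta(c)-\sum_{u\in J\cap(c,c']}\sigma_ux_u\Big|\le\|x-x'\|.\tag{2.3}$$

### 2.2. *Parallel systems of order 2*

Give copy $i$ a known withdrawal age $c_i\in(0,\infty]$. If $X_i\vee Y_i\le c_i$, we observe $X_i\vee Y_i$. Otherwise we observe which components are alive at age $c_i$. Put $h=2b\log2$, and define $Q$ and $\beta$ by the following table.

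| Range | $Q$ | $\beta$ |
|---|---|---|
| $h<1/2$ | $1-2b$ | $0$ |
| $h=1/2$ | $1-2b$ | $1/2$ |
| $1/2<h<1$ | $(h-1-\log h)/\log 2$ | $3/2$ |
| $h=1$ | $0$ | $1/2$ |
| $h>1$ | $0$ | $0$ |

**THEOREM 1.** *Suppose that $0<\alpha(\tau_1)<\alpha(t)<\alpha(\tau_2)$, that $n\ge2$ and that no $c_i$ lies in $I$.*

(a) *There is a constant $C$, not depending on $n$ or on the $c_i$, such that*
$$R_n(t)\ge C^{-1}n^{-Q/2}(\log n)^{-\beta}.$$

(b) *Suppose also that $a>Q/2$, and that each of the values $\tau_1$ and $\tau_2$ is taken by at least a fixed positive fraction of the $c_i$. Then*
$$R_n(t)\asymp n^{-Q/2}(\log n)^{-\beta}.$$

A simple case shows why the exponent $Q/2$ is always below $1/2$. With probability of order $n^{-1/2}$, there are two large jumps on opposite sides of $t$ whose signs differ and whose sizes agree to within $n^{-1/2}$. Exchanging their signs alters $F(t)$ substantially, and the data cannot reliably detect the exchange. The theorem accounts for all the more elaborate exchanges as well.

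Define $\rho(r)=r^Q(1+\log(1/r))^{-\beta}$ for $r\le1$ and $\rho(r)=1$ for $r>1$. The order in the theorem is that of $\rho(n^{-1/2})$.

**LEMMA 1.** *Let $N$ be a Poisson process of rate $2b$, and put $S_v=N_v\log2-v$ and $A_L=\int_0^Le^{-S_v}dv$. For $L\ge1$,*
$$E(1/A_L)\asymp\rho(e^{-L}),\qquad E\exp\Big(\inf_{v\le L}S_v\Big)\le C\rho(e^{-L}).$$

**PROOF.** Let $\varphi(y)=y/(1-e^{-y})$, with $\varphi(0)=1$. We first use cyclic exchangeability, as in Chaumont, Hobson and Yor (2001). For this step only, extend the path on $[0,L]$ by $S_{v+L}=S_v+S_L$, and let $B(s)=\int_s^{s+L}e^{-S_v}dv$. For each $s\in[0,L]$, the variable $e^{S_s}B(s)$ has the law of $A_L$. Moreover $B'(s)=-(1-e^{-S_L})e^{-S_s}$ and $B(L)=e^{-S_L}B(0)$. Hence

$$L\,E(1/A_L)=E\int_0^L\frac{e^{-S_s}}{B(s)}\,ds=E\varphi(S_L).$$

Let $z$ minimize $\log Ee^{zS_1}=2b(2^z-1)-z$ over $[0,1]$. The minimum is $-Q$. Exponential tilting gives

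$$E\varphi(S_L)=e^{-QL}E^*\big[e^{-zS_L}\varphi(S_L)\big],$$

where under $E^*$ the process $N$ has rate $2b2^z$ and $S$ has drift $h2^z-1$.

If $h\ge1$, then $z=0$. Since $y^+\le\varphi(y)\le1+y^+$, the last expectation has order $L$ for $h>1$ and $L^{1/2}$ for $h=1$. If $h\le1/2$, then $z=1$ and $e^{-y}\varphi(y)=\varphi(-y)$, so the order is $L$ for $h<1/2$ and $L^{1/2}$ for $h=1/2$.

If $1/2<h<1$, then $0<z<1$ and the drift is 0. The function $e^{-zy}\varphi(y)$ is positive and decays exponentially in both directions. The largest Poisson probability has order $L^{-1/2}$, and is attained where $|S_L|\le1$. The expectation therefore has order $L^{-1/2}$. This proves the first assertion.

The second assertion is trivial for $h>1$. For $h\le1$, the first passage time $T_y$ of $-S$ above $y>0$ is finite. Since $-S$ has no positive jumps, Kendall's identity $vP(T_y\in dv)\,dy=yP(-S_v\in dy)\,dv$ applies [Bertoin (1996), Corollary VII.3]. Thus

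$$E\exp\Big(\inf_{v\le L}S_v\Big)=\int_0^\infty e^{-y}P(T_y>L)\,dy=\int_L^\infty E\big[|S_v|e^{S_v};\,S_v<0\big]\frac{dv}v .$$

If $h<1$, use $|y|e^y\le\varphi(y)$ for $y<0$, the first assertion and $Q>0$. If $h=1$, the inner expectation is $O(v^{-1/2})$ by the bound on Poisson probabilities. $\square$

#### 2.2.1. *The lower bound*

We begin with a two-point comparison.

**FACT 1.** Suppose that $FG=\tilde F\tilde G$ and that $(\tilde F,\tilde G)=(F,G)$ on $[\tau_2,\infty)$. Suppose that $(\tilde F,\tilde G)=(e^zF,e^{-z}G)$ on $(0,\tau_1]$, where $|z|\le n^{-1/2}$, and that all four functions are at most $e^{-1}$ at $\tau_1$. Then the mean squared errors of any estimate at these two parameters add up to at least $(F(t)-\tilde F(t))^2/16$.

Since the products agree, the Hellinger affinity for copy $i$ is the product of the affinities for the two Bernoulli states at age $c_i$. Each of these is at least $1-z^2/4$. The affinity for the sample is thus at least $1-nz^2/2\ge1/2$, so the minimum of the two sampling laws has mass at least $1/8$. At every sample point the two squared errors add up to at least $(F(t)-\tilde F(t))^2/2$. This gives Fact 1.

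**PROOF OF THEOREM 1(a).** Call a jump *small* if $x\le1$ and *large* otherwise. Let $\xi$ consist of the locations and sizes of the small jumps of $\Pi$. Let $\Gamma$ be their total size, and $W$ the total size of those with sign $+1$. Put $L=\lceil\frac12\log n\rceil$ and $K=16b+1$. Take an independent $U$, uniform on $[0,e^{-L}]$, and let $p_\xi$ be the conditional density of $W+U$ given $\xi$.

We restrict attention to the event on which $F(\tau_2)\ge1/2$, $\Gamma\le K$, and $\Pi$ has exactly two large jumps, of opposite signs, whose locations and sizes satisfy

$$u_1<t<u_2,\qquad 1<x_1\le2K+4,\qquad K+2\le x_2\le K+3.$$

Condition on $\xi$, on $(u_1,x_1,u_2,x_2)$ and on the jumps outside $I$. Let $j\in\{1,2\}$ be the index of the large jump that belongs to $F$. The joint density of $j$ and $W+U+x_j$ is $\frac12p_\xi(y-x_j)$.

Any two configurations with the same value of $W+U+x_j$ and different $j$ satisfy the hypotheses of Fact 1. Their values of $F(t)$ differ by at least $\frac12(e^{-K}-e^{-K-2})$. The conditional risk of any estimate is therefore at least

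$$C^{-1}\int p_\xi(y-x_1)\wedge p_\xi(y-x_2)\,dy .$$

The large jumps, the small jumps and the jumps outside $I$ are independent. The density of $(x_1,x_2)$ on our event is bounded below. Also $p_\xi$ is supported in $[0,K+1]$, and for each $x_2$ the difference $x_1-x_2$ covers $(-K-1,K+1)$. Integrating over the large jumps thus gives a constant times

$$\iint p_\xi(w)\wedge p_\xi(w')\,dw\,dw'\ge\iint\frac{p_\xi(w)p_\xi(w')}{p_\xi(w)+p_\xi(w')}\,dw\,dw'\ge\frac1{2\int p_\xi^2},$$

where the last step is the Cauchy–Schwarz inequality.

Let $E_0$ refer to the law under which $\xi$ has intensity $\nu_0=2\alpha(du)\,dx/x$ on $I\times(0,1]$. By (2.1), the true intensity is $r\nu_0$ with $e^{-Mx}\le r\le1+x$. The likelihood ratio of the two Poisson laws is $\exp\{-\int(r-1)\,d\nu_0\}\prod_\xi r$, which is at least $C^{-1}e^{-M\Gamma}$. Hence

$$R_n(t)\ge C^{-1}E_0\Big[\Big(\int p_\xi^2\Big)^{-1};\ \Gamma\le K\Big].\tag{2.4}$$

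Under $E_0$ the numbers $-\log x$ form the process $N$ of Lemma 1. Let $\mathscr N$ be the $\sigma$-field generated by $N_1,N_2,\dots$. If $\tilde W$ is formed from $\xi$ with fresh signs, then

$$\int p_\xi^2\le e^LP\big(|W-\tilde W|\le e^{-L}\mid\xi\big).$$

Given $\mathscr N$, the two sets of signs agree on all jumps with $-\log x\le k$ with probability $2^{-N_k}$. If they first disagree in the range $k<-\log x\le k+1$, then $W-\tilde W$ contains a conditionally independent summand with density at most $e^{k+1}$. Therefore

$$E_0\Big[\int p_\xi^2\ \Big|\ \mathscr N\Big]\le e^L2^{-N_L}+\sum_{k=0}^{L-1}2e^{k+1}2^{-N_k}\le2e\sum_{k=0}^Le^{-S_k}.$$

Put $\bar\Gamma=\sum_{k\ge0}e^{-k}(N_{k+1}-N_k)$. This is $\mathscr N$-measurable and is at least $\Gamma\vee N_1$. We have $\sum_{k=1}^Le^{-S_k}\le eA_L$ and $1\le2^{N_1}A_L$. So (2.4) and the conditional Jensen inequality give

$$R_n(t)\ge C^{-1}E_0\big[1/A_L;\ \bar\Gamma\le K\big].$$

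Adding a point to $N$ at most doubles $1/A_L$. By Mecke's formula, $E_0(\bar\Gamma/A_L)\le8b\,E_0(1/A_L)$. The event $\bar\Gamma>K$ thus contributes at most half of $E_0(1/A_L)$, and Lemma 1 completes the proof. $\square$

#### 2.2.2. *The upper bound*

Assume $a>Q/2$, and fix $q$ with $Q<q<\min(1,2a)$. Then

$$\rho(sr)\le Cs^q\rho(r)\qquad(s\ge1,\ r>0).\tag{2.5}$$

Let $\Sigma(\Pi)$ be the set of all sums $\sum_{u\in A}\sigma_ux_u$ over sets $A$ of jumps of $\Pi$. Let $\mu(r)$ be the Lebesgue measure of its closed $r$-neighborhood. This neighborhood is a union of disjoint intervals of length at least $2r$, so $\mu(sr)\le s\mu(r)$ for $s\ge1$. Adding a jump at most doubles $\mu(r)$. Put

$$\Psi(r)=1\wedge\mu\big(rH(\tau_1)^{-1/2}\big),\qquad \Lambda=1+\sum_{u\in I}(1\wedge x_u)^{1/2}.$$

By (2.1), $\Lambda$ has moments of all orders. Since $F(\tau_1)$ and $G(\tau_1)$ are independent beta$(a,M-a)$ variables, $1/H(\tau_1)$ has moments of all orders below $a$.

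**FACT 2.** For all $r>0$, $E[\Lambda\Psi(r)]\le C\rho(r)$.

By (2.1), the sizes in $\Pi$ are the union of a Poisson process with intensity $2be^{-Mx}dx/x$ and an independent Poisson process with a finite number $n_0$ of points. Let $\Gamma_0$ be the total size of the first process. It has a gamma distribution. When the points of that process are removed in size-biased order, the total left after $k$ removals is $\Gamma_0e^{-t_k}$. Here the $t_k$ are the arrival times of a Poisson process $N$ of rate $2b$, independent of $\Gamma_0$ [Kingman (1993), Chapter 9]. In particular, $N$ is independent of $(n_0,\Gamma_0,H(\tau_1))$.

Remove the $n_0$ extra points and the first $N_v+1$ of the others. This shows that $\Sigma(\Pi)$ is covered by $2^{n_0+N_v+1}$ intervals of length $\Gamma_0e^{-v}$. Hence

$$\mu(e^{-L})\le2^{n_0+1}(\Gamma_0+2)\exp\Big(\inf_{v\le L}S_v\Big).$$

Apply Lemma 1 conditionally with $e^{-L}=rH(\tau_1)^{-1/2}$, using $\Psi\le1$ if $L<1$. By (2.5) and Hölder's inequality,

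$$E\Psi(r)\le C\rho(r)\,E\big[2^{n_0}(\Gamma_0+2)H(\tau_1)^{-q/2}\big]\le C\rho(r).$$

Adding a jump of size $x$ replaces $\Psi(r)$ by at most $2\Psi(re^{x/2})$. Mecke's formula now gives Fact 2, because

$$\int_0^\infty(1\wedge x)^{1/2}e^{qx/2}e^{-ax}(1+1/x)\,dx<\infty .$$

**PROOF OF THEOREM 1(b).** Let $\hat F(\tau_j)$ be the observed proportion with $X_i\le\tau_j$ among the copies with $c_i=\tau_j$. Let $\hat H$ be the empirical distribution function of $X_i\vee Y_i$ among the copies with $c_i=\tau_2$. It is observed up to $\tau_2$. Put $\zeta=\hat H/H$ and

$$Z=\sum_{j=1}^2\Big|\frac{\hat F(\tau_j)}{F(\tau_j)}-1\Big|+|\zeta(\tau_1)-1|+\sum_{u\in I}|\zeta(u)-\zeta(u-)|.$$

Given $(F,G)$, the jump of $\zeta$ at $u$ is an average of centered variables with variance $1/H(u-)-1/H(u)\le(1\wedge x_u)/H(\tau_1)$. Minkowski's inequality gives

$$E(Z^2\mid F,G)^{1/2}\le\omega:=Cn^{-1/2}H(\tau_1)^{-1/2}\Lambda .$$

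Define $Z'$ and $\zeta'$ from the same data and the posterior draw. By (2.2) and symmetry,

$$R_n(t)\le E\big[|F(t)-F'(t)|;\ Z'\le Z\big].$$

Suppose that $Z'\le Z\le1/2$. Since $\zeta$ and $\zeta'$ change only by jumps, both are at least $1/2$ on $I$. Taking logarithms gives

$$|\Delta(\tau_1)|+|\Delta(\tau_2)|+\|x-x'\|\le4Z.$$

By (2.3), $|\sum_J\sigma_ux_u|\le4Z$ and $|\Delta(t)|\le4Z+\sum_Jx_u$. Let $d_u$ be the distance from $-\sigma_ux_u$ to $\Sigma(\Pi\setminus u)$. Then every $u\in J$ has $d_u\le4Z$. Allowing also for the case $Z>1/2$, we obtain

$$R_n(t)\le4E(1\wedge Z)+E\sum_{u\in I}(1\wedge x_u)1\{d_u\le4Z\}.\tag{2.6}$$

The first term is at most $4E\omega^q\le Cn^{-q/2}\le C\rho(n^{-1/2})$. For the second, Chebyshev's inequality gives

$$P(d_u\le4Z\mid F,G)\le\sum_{i\ge0}4^{1-i}1\{d_u\le2^{i+2}\omega\}.$$

Now apply Mecke's formula, treating separately the sizes in $(j,j+1]$ for each integer $j\ge0$. Adding such a jump multiplies $\omega$ by at most $4e^{j/2}$. The intensity of these sizes, weighted by $1\wedge x$, has density at most $Ce^{-aj}$. For each sign $\sigma$, the set of $x\in(j,j+1]$ with $-\sigma x$ within $r$ of $\Sigma(\Pi)$ has measure at most $1\wedge\mu(r)$. The second term of (2.6) is therefore at most

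$$C\sum_{i,j\ge0}4^{-i}e^{-aj}E\big[1\wedge\mu(2^{i+4}e^{j/2}\omega)\big]\le C\sum_{i,j\ge0}2^{-i}e^{-aj}E\big[\Lambda\Psi(e^{j/2}n^{-1/2})\big].$$

By Fact 2, (2.5) and $q<2a$, this is at most $C\rho(n^{-1/2})$. $\square$

### 2.3. *Arbitrary systems with a redundant pair*

We return to the autopsy model, with no withdrawals. One observation consists of the system lifelength $T$ and the states of all components at time $T$.

**THEOREM 2.** *Consider a coherent system with $m\ge3$ components, of which components 1 and 2 are in parallel. Let the priors be independent, equal to $\mathscr D_\alpha$ for components 1 and 2 and to $\mathscr D_{\kappa_j\alpha}$, $\kappa_j>0$, for component $j\ge3$. Put $\kappa=\sum_{j\ge3}\kappa_j$ and $\lambda=\min\{1,\log_2(1+\kappa)\}$.*

(a) *If $M\ge1$ and $0<\alpha(t)<M$, then $R_n(t)\ge n^{-\lambda/2-o(1)}$.*

(b) *If $m=3$, the pair is in series with component 3, and $4\le\alpha(t)\le M-4$, then $R_n(t)=n^{-\lambda/2+o(1)}$.*

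#### 2.3.1. *The lower bound*

**PROOF OF THEOREM 2(a).** Reveal the lifelengths of components $3,\dots,m$ in every copy. This cannot increase the risk. Let $s_i\le c_i$ be the lifelengths that copy $i$ would have if $X_i\vee Y_i$ were $0$ and $\infty$, respectively. These are now known, and

$$T_i=s_i\vee\{(X_i\vee Y_i)\wedge c_i\}.$$

If $X_i\vee Y_i\le c_i$, both members of the pair are dead at $T_i$. Otherwise $T_i=c_i$. So the autopsy statistics are functions of the revealed lifelengths and of the data of Section 2.2 with withdrawal ages $c_i$. Each $c_i$ is either infinite or one of the revealed lifelengths, and these are independent of $F$, $G$ and the $(X_i,Y_i)$.

For any $b\in(0,1)$ we can choose $I$ with $\alpha(I)=b$ and $0<\alpha(\tau_1)<\alpha(t)<\alpha(\tau_2)$. The probability that no revealed lifelength falls in $I$ is

$$\prod_{j\ge3}\ \prod_{i=0}^{n-1}\frac{\kappa_j(M-b)+i}{\kappa_jM+i}\asymp n^{-\kappa b}.$$

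Theorem 1(a) gives $R_n(t)\ge C^{-1}n^{-\kappa b-Q/2}(\log n)^{-\beta}$.

If $\kappa<1$, choose $b$ so that $h=1/(1+\kappa)$. Then

$$\kappa b+\frac Q2=\frac{\kappa h+h-1-\log h}{2\log2}=\frac\lambda2.$$

If $\kappa\ge1$, let $b\downarrow0$, so that $\kappa b+Q/2\to1/2$. $\square$

#### 2.3.2. *Attainment of the bound*

Let $F_3$ be the distribution of component 3. An atom $c$ of $F_3$ acts as an inspection with accuracy about $(nF_3\{c\})^{-1/2}$, so inspections of all accuracies must be used together. We shall show that the prior cost of a region without inspections offsets the number of sign changes available in that region.

Choose $I$ with $\alpha((\tau_1,t))=\alpha((t,\tau_2))=1$. Then $\alpha$ has mass at least 3 on each side of $I$. Note that

$$2^\lambda-1\le\kappa,\qquad 2\lambda<3\kappa.\tag{2.7}$$

Let $P$ and $P'$ be the laws of one observation under the true parameter and under the posterior draw. Both are discrete. Write $d_H(P,P')^2=\sum_z(\sqrt{P\{z\}}-\sqrt{P'\{z\}})^2$, and put

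$$D=H(\tau_1)^2\,(1-F(\tau_2))\,(1-G(\tau_2))\,(1-F_3(\tau_2))^2 .$$

**FACT 3.** Suppose that $d_H(P,P')\le\eta$. If $\eta\le D/32$, then $\|x-x'\|\le64\eta/D$. If $c\in I$ and $y:=\eta/(D\sqrt{F_3\{c\}})\le1/2$, then $|\Delta(c)|\le8y$.

We use an elementary inequality for nonnegative sequences. If $\sum f_u\le1$, $\sum|f_u-f_u'|\le\epsilon$, $|g_u-g_u'|\le\epsilon$ and $g_u\ge d$, where $2\epsilon\le d\le1$, then

$$\sum_u|f_u/g_u-f_u'/g_u'|\le4\epsilon/d^2.\tag{2.8}$$

The hazard of $H$ at $u$ is

$$q_u=\frac{P(T=u,\ \text{components 1 and 2 dead})}{P(T\ge u)}.$$

Since $\sum_z|P\{z\}-P'\{z\}|\le2\eta$, we may apply (2.8) with $d=P(T>\tau_2)$. This gives $\sum_{u\le\tau_2}|q_u-q_u'|\le8\eta/d^2$.

On $(0,\tau_2]$, $H$ is the law of the first success in independent trials with success probabilities $q_u$. Coupling the trials gives $\sum_{u\le\tau_2}|H\{u\}-H'\{u\}|\le16\eta/d^2$. Now apply (2.8) to $e^{x_u}-1=H\{u\}/H(u-)$. We get $\|x-x'\|\le64\eta/(d^2H(\tau_1)^2)$, and $d^2H(\tau_1)^2\ge D$. This is the first assertion.

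For the second, consider the outcomes with $T=c$, component 2 alive, and component 1 dead or alive. Their probabilities are $F_3\{c\}F(c)(1-G(c))$ and $F_3\{c\}(1-F(c))(1-G(c))$. Each is at least $D^2F_3\{c\}$, so its logarithm changes by at most $4y$ from $P$ to $P'$. The log odds of $F(c)$ thus changes by at most $8y$, and so does $\log F(c)$. This gives Fact 3.

**PROOF OF THEOREM 2(b).** Fix an integer $\ell>4\kappa/\lambda$ and a small $\varepsilon>0$, and let $n$ be large. In expressions $n^{C\varepsilon}$, the constant $C$ may depend on $\ell$ but not on $\varepsilon$. Write $F_3=\gamma/\gamma((0,\infty))$, where $\gamma$ is a gamma process with shape measure $\kappa\alpha$.

*A likely event.* Let $\mathscr E$ be the event on which the following hold:

(i) $d_H(P,P')\le\eta:=2n^{-1/2}\log^2n$;

(ii) $\gamma((0,\infty))\le n^\varepsilon$, and $\Pi$ has at most $\varepsilon\log n$ large jumps;

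(iii) for each integer $0\le v\le\log n$, the jumps of $\Pi$ with $x\le e^{-v}$ have total size at most $\varepsilon e^{-v}\log n$.

Each condition fails with probability $O(1/n)$. For (ii), use the gamma and Poisson tails. For (iii), (2.1) shows that $e^v$ times the total has exponential moments of every order, bounded uniformly in $v$.

For (i), stick-breaking shows that, except with probability $O(1/n)$, each component distribution has mass at least $1-n^{-2}$ on $\lceil\log^2n\rceil$ points. Except with a further probability $O(1/n)$, the sample then lies in a set of $O(\log^2n)$ outcomes determined by the parameter. There are $\exp\{O(\log^3n)\}$ empirical laws $P_n$ on this set. Each has probability at most $\exp\{-n\,\mathrm{KL}(P_n\|P)\}\le\exp\{-n\,d_H(P_n,P)^2\}$. Hence $d_H(P_n,P)\le\eta/2$ except with probability $O(1/n)$. The same holds for $P'$ by symmetry.

*The available accuracy.* Put

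$$D_0=H(\tau_2)^2(1-F(\tau_2))(1-G(\tau_2))\,\{1\wedge\gamma((\tau_2,\infty))\}^2\exp\Big(-2\sum_{u\in I,\ x_u>1}\lceil x_u\rceil\Big)$$

and $L=\lfloor\log(n^{1/2-6\varepsilon}D_0)\rfloor$. Then $L\le\log n$, and $L$ is independent of the small jumps of $\Pi$ and of the restriction of $\gamma$ to $I$. On $\mathscr E$ we have $D\ge n^{-4\varepsilon}D_0$. Moreover,

$$ED_0^{-\lambda}<\infty.\tag{2.9}$$

Indeed, the beta variables $F(\tau_2)$ and $G(\tau_2)$ have both parameters at least 3. The gamma variable has shape at least $3\kappa>2\lambda$. The large jumps have intensity $O(e^{-3x})$. These ingredients are independent, which gives (2.9).

Put $\lambda_0=\lambda-4\kappa/\ell\in(0,1)$. We shall prove that

$$E\big[|F(t)-F'(t)|\,1_{\mathscr E}\mid L\big]\le n^{C\varepsilon}e^{-\lambda_0L}.\tag{2.10}$$

By (2.2) and (2.9), this gives $R_n(t)\le n^{-\lambda_0/2+C\varepsilon}$. Letting $\varepsilon\to0$ and then $\ell\to\infty$, and using part (a), proves the theorem. Since (2.10) is trivial for $L<0$, we condition from now on on a value $L\ge0$.

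*Inspections and blocks.* Divide $I$ into $2\ell$ consecutive cells of $\alpha$-mass $1/\ell$, with $\ell$ cells on each side of $t$. Let the largest atom of $\gamma$ in cell $k$ have location $c_k$ and size $w_k$. Put

$$v_k=\max\big\{-1,\ L-\lceil\tfrac12\log^+(1/w_k)\rceil\big\}.$$

The $w_k$ are independent, and $\Pr(w_k\le y)=\exp\{-(\kappa/\ell)\int_y^\infty e^{-s}ds/s\}\le Cy^{\kappa/\ell}$. So each value of $(v_1,\dots,v_{2\ell})$ has probability at most

$$C\exp\Big\{-\frac{2\kappa}\ell\sum_k(L-v_k)\Big\}.\tag{2.11}$$

On $\mathscr E$ we have $\eta/D\le2n^{-2\varepsilon}e^{-L}\log^2n$, and $F_3\{c_k\}\ge n^{-\varepsilon}e^{-2(L-v_k)}$ when $v_k\ge0$. Fact 3 therefore gives

$$\|x-x'\|\le e^{-L},\qquad|\Delta(c_k)|\le e^{-v_k}\quad\text{when }v_k\ge0.\tag{2.12}$$

Call $c_k$ *active at level* $v$ if $v\le v_k$. Let $V\ge-1$ be the highest level at which there is an active point on each side of $t$.

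Suppose that $V\ge0$. Let $B^*$ be the interval containing $t$ whose endpoints are consecutive points active at level $V$. For $0\le v\le V$, the points active at level $v$ cut $B^*$ into intervals, called the *blocks of level* $v$. Define the *level of a jump* as the least integer $g\ge0$ with $x>e^{-g}$. Let $J_0$ be the finite set of jumps in $J\cap B^*$ of level at most $V$. On $\mathscr E$, (2.3), (2.12) and (iii) give

$$\Big|\sum_{u\in J_0\cap B}\sigma_ux_u\Big|\le n^\varepsilon e^{-v}\quad\text{for every block }B\text{ of level }v,\ 0\le v\le V.\tag{2.13}$$

Let $\mathscr L$ be the set of pairs $(B,v)$ such that $B$ is a block of level $v$ containing a member of $J_0$ of level at most $v$. If $V=-1$, take $J_0$ and $\mathscr L$ to be empty. Let $g$ be the least level in $J_0$, or $V+1$ if $J_0$ is empty. Then $|\mathscr L|\ge V+1-g$.

If $g\ge1$, apply (2.3) between $t$ and the right endpoint of $B^*$, and use (2.12) and (iii). If $g=0$, use $|F-F'|\le1$. In both cases we find that, on $\mathscr E$,

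$$|F(t)-F'(t)|\le Ce^{-g}\log n\le Ce^{\lambda_0(|\mathscr L|-V)}\log n.\tag{2.14}$$

*The probability of a pattern.* A *pattern* is a value of $(v_1,\dots,v_{2\ell},\mathscr L)$, with blocks named by the indices of their endpoints. It is determined by the $v_k$ and by the least level of $J_0$ in each interval $(c_k,c_{k+1}]$. So there are at most $(L+2)^{4\ell}$ patterns.

Partition the sizes into the bins $(e^{-j},e^{1-j}]$ and $(j,j+1]$, $j\ge1$. Let $\mathscr G$ be generated by $\gamma$, the jumps outside $I$, and the location, sign and bin of every jump of $\Pi$. Then $L$, the blocks and the levels are $\mathscr G$-measurable. Given $\mathscr G$, the sizes are independent, and a size of level $j$ has density at most $Ce^j$.

Fix a candidate for $J_0$, that is, a set of jumps in $B^*$ of level at most $V$, and form its set $\mathscr L$. We claim that

$$\Pr\{\text{this candidate satisfies (2.13)}\mid\mathscr G\}\le n^{C\varepsilon}e^{-|\mathscr L|}.\tag{2.15}$$

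Order its members by increasing level, breaking ties by location. For $(B,v)\in\mathscr L$, call the first member lying in $B$ the *leader* of $(B,v)$. A leader is the first member in some $(c_k,c_{k+1}]$, so there are at most $2\ell$ leaders. Let the leader $u$ have level $g_u$, and let $(B_u,\bar g_u)$ be the pair of highest level that it leads. It leads at most $\bar g_u-g_u+1$ pairs, and $B_u$ contains no earlier leader.

Keep only the constraints (2.13) for the pairs $(B_u,\bar g_u)$, and integrate out the sizes of the leaders in order. At each step the size being integrated occurs in just one remaining constraint, its own. That step contributes a factor of at most $Cn^\varepsilon e^{g_u-\bar g_u}$. Multiplying these factors proves (2.15).

Next we count the candidates that produce a given $\mathscr L$. Each uses only jumps whose own level, together with the block of that level containing the jump, forms a pair in $\mathscr L$. Under (ii), at most $\varepsilon\log n$ such jumps are large. Let $N_{\mathscr L}$ be the number of small ones. By (2.1), given $\gamma$ and $L$ it is Poisson with mean at most $2A+4$, where $A=\sum_{(B,v)\in\mathscr L}\alpha(B)$.

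Take a union bound in (2.15), and then use $1\wedge y\le y^\lambda$, as in Gallager (1965). By (2.7), the probability, given $\gamma$ and $L$, that $\mathscr E$ occurs with this $\mathscr L$ is at most

$$n^{C\varepsilon}e^{-\lambda|\mathscr L|}E\big[2^{\lambda N_{\mathscr L}}\mid\gamma,L\big]\le n^{C\varepsilon}\exp\{-\lambda|\mathscr L|+2\kappa A\}.\tag{2.16}$$

It remains to compare $A$ with the cost in (2.11). The sum $\sum_k(L-v_k)$ counts the pairs $(k,v)$, $0\le v\le L$, for which $c_k$ is inactive at level $v$. At each level above $V$, all $\ell$ points on one side of $t$ are inactive. At a level $v\le V$, each block $B$ has at least $\ell\alpha(B)-2$ inactive points in its interior. Hence

$$\sum_k(L-v_k)\ge\ell(L-V)+\ell A-2|\mathscr L|.$$

Use this to bound $A$ in (2.16), and multiply by (2.11). The probability that $\mathscr E$ occurs with a given pattern is then at most

$$n^{C\varepsilon}\exp\{-\lambda_0|\mathscr L|-2\kappa(L-V)\}.$$

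Since $2\kappa\ge\lambda_0$, (2.14) shows that each pattern contributes at most $n^{C\varepsilon}e^{-\lambda_0L}$ to the left side of (2.10). Summing over the $O(\log^{4\ell}n)$ patterns proves (2.10). $\square$

## 3. Numerical examples

Doss, Huffer and Lawson (1997) analyzed the two buses of the C-17 fuel quantity computer with the precisions 1, 10 and 100. We take the same values, with a fixed exponential base distribution in place of their mixture.

First consider the pair by itself. Suppose that half of the copies are run to failure and the others are withdrawn at the median of the base distribution. For $M=1$ we have $a=b=1/2$ and $h=\log2$. Theorem 1 gives, for every $t$ beyond the median,

$$R_n(t)\asymp n^{-\delta/2}(\log n)^{-3/2},\qquad\delta=1-\frac{1+\log\log2}{\log2}=0.08607\ldots.$$

This $\delta$ is the exponent in the multiplication table problem.

For $M=10$ and $M=100$, the same design leaves the risk bounded away from 0. To make it vanish at every $t$ beyond the median, that range must be covered by gaps between withdrawal ages that each have $\alpha$-mass at most $1/\log4$. This takes 7 and 70 distinct finite ages, respectively. By Theorem 1(b) these numbers suffice, if each age and the value $\infty$ is assigned to a fixed positive fraction of the copies.

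Now put the pair, with $M=100$, in series with a third component, and use autopsy data alone. Theorem 2(b) applies to all $t$ between the 0.04 and 0.96 quantiles of the base distribution, and gives the following exponents.

| Precision of component 3 | $\kappa$ | Exponent $\lambda/2$ of the Bayes risk |
|---|---|---|
| 1 | 0.01 | 0.0072 |
| 10 | 0.1 | 0.0688 |
| 100 or more | 1 or more | 0.5 |

The prior on the pair is the same in every row, so the differences are due entirely to the prior on the third component. In every row the empirical distribution function estimates the distribution of the system lifelength with risk at most $1/(4n)$. The slow rates arise when the failures of the pair have to be divided between its two members.
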